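\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newenvironment{cproof}{\begin{proof}\renewcommand{\qedsymbol}{$\triangle$}}{\end{proof}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\MINSUM}{\textsc{CG Min-Sum Dissatisfaction}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\suc}{\operatorname{succ}}

\title{A Min-Max Theorem and a Polynomial Algorithm for Total Dissatisfaction under a Common Preference Graph of Out-Width Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible items to $k$ agents who share a partial order over the items. The dissatisfaction of an agent is the number of items for which the agent receives neither the item itself nor a better one. Chiarelli et al.\ showed that minimizing the total dissatisfaction is \NP-hard. They solved the problem on several classes of preference graphs, mostly by attaining a lower bound that looks at one item at a time.

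We study preference graphs of out-width at most two, in which no item is preferred to three pairwise incomparable items. This class has unbounded width and treewidth, and the known bound need not be attained on it. We prove that the minimum total dissatisfaction on this class is given by a min-max formula over disjoint antichains of odd size, and that an optimal allocation can be found in polynomial time for any number of agents. Every such instance also has a Walrasian equilibrium with integer prices. The proofs use the Goldberg--Seymour edge-coloring theorem, which is in turn a special case of the formula; constructing the allocation uses its algorithmic version. Together with a hardness result for out-width three, this determines the complexity of the problem for every pair of bounds on the widths of the predecessor sets and the successor sets.
\end{abstract}

\section{Introduction}

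Agents who have to share a collection of indivisible items can often compare some pairs of items but not others. Chiarelli et al.~\cite{general} proposed a way to evaluate allocations from such comparisons alone. An item \emph{dominates} itself and all items to which it is preferred, and the \emph{dissatisfaction} of an agent is the number of items not dominated by any item that the agent receives. In~\cite{source}, the case of $k$ agents with one common \emph{preference graph} $G=(V,A)$ is studied. The aim there is to find out which structural properties of $G$ allow the total dissatisfaction to be minimized efficiently.

The main tool of~\cite{source} is a lower bound. If $\pred[v]$ is the set of items dominating $v$, then at most $|\pred[v]|$ agents can dominate $v$. Hence the total dissatisfaction is at least
\begin{equation}\label{eq:old}
\sum_{v\in V}\max\{k-|\pred[v]|,0\}.
\end{equation}
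An allocation attaining~\eqref{eq:old} is called \emph{good}. The algorithms of~\cite{source} for two agents, polytrees, series-parallel graphs and out-cacti all construct good allocations. The hardness proof in that paper shows that it is \NP-hard to decide whether one exists. It is natural to ask what determines the optimum when there is no good allocation.

\begin{example}\label{ex:office}
Five agents share nine office machines. There is a printer, a scanner and a fax machine. For each pair of these there are two different combined devices, both preferred to the two simple machines that they replace. No other items are comparable.

Each combined device contributes $4$ to~\eqref{eq:old}. Each simple machine is dominated by five items and contributes nothing, so the bound is $24$. However, an agent needs two items to dominate all three simple machines, and there are only nine items for five agents. The total dissatisfaction is therefore at least $25$.
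\end{example}

The obstruction in Example~\ref{ex:office} is one of parity. Suppose that no item is preferred to three pairwise incomparable items, and let $S$ be an antichain of odd size. An agent needs at least $(|S|+1)/2$ items from $\pred[S]=\bigcup_{v\in S}\pred[v]$ to dominate $S$. For each item by which the agent falls short, at least one member of $S$ remains undominated. We show that, for such preferences, these obstructions account for the entire optimum.

\subsection{Contribution of the paper}

The \emph{out-width} of $G$ is the largest size of an antichain dominated by a single item. The \emph{in-width} is the largest size of an antichain whose members all dominate a common item. Our main result (Theorem~\ref{thm:main}) states that, if $G$ has out-width at most two, then the minimum total dissatisfaction of $k$ agents equals
\begin{equation}\label{eq:formula}
\max_{\mathcal S}\ \sum_{S\in\mathcal S}\Bigl(k\,\frac{|S|+1}{2}-|\pred[S]|\Bigr),
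\end{equation}
where $\mathcal S$ ranges over all families of pairwise disjoint antichains of odd size. Moreover, an optimal allocation can be found in polynomial time, with $k$ part of the input. Restricting~\eqref{eq:formula} to singletons gives~\eqref{eq:old}.

Graphs of out-width at most two may have arbitrary height, width and treewidth. They include all graphs of width two, which were treated in~\cite{source}, and the incidence orders of all multigraphs. For this class we characterize all vectors that can be achieved as lower bounds on the numbers of agents dominating the individual items (Theorem~\ref{thm:demands}), and we show that the describing inequalities are totally dual integral (Lemma~\ref{lem:tdi}). As consequences we obtain a criterion for the existence of a good allocation and the existence of Walrasian equilibria (Corollaries~\ref{cor:good} and~\ref{cor:prices}).

The bound on the out-width is best possible unless $\mathsf P=\NP$. On graphs of in-width at most $a$ and out-width at most $b$, the problem is polynomial if $a=1$ or $b\le2$, and \NP-complete otherwise (Theorem~\ref{thm:dichotomy}).

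One might have expected out-width two to be hard as well. If every edge of a multigraph is preferred to its two ends, then finding a good allocation is an edge-coloring problem. However, every vertex is itself an item and takes up one color. This is exactly the one spare color with which edge-coloring becomes tractable, by the Goldberg--Seymour theorem. Most of our work goes into preserving this spare color while taking apart an order of arbitrary height.

\subsection{Related work}

The model, the bound~\eqref{eq:old} and the notion of a good allocation are taken from~\cite{source}. Minimizing the maximum dissatisfaction is studied in~\cite{minmax}, and individual preference graphs in~\cite{general}. In the language of hypergraphs, a good allocation is a good coloring of the sets $\pred[v]$ in the sense of Berge, who showed that balanced hypergraphs always have such colorings~\cite{berge}.

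The Goldberg--Seymour conjecture was proved by Chen, Jing and Zang~\cite{CJZ}. Chen, Hao, Yu and Zang~\cite{CHYZ} gave a shorter proof and a polynomial-time algorithm. We use these results as black boxes. Edge-colorings in which each vertex must see a prescribed number of colors go back to Gupta~\cite{gupta}. Mizutani~\cite{mizutani} extended Gupta's theorem to set families with supermodular demands. These two results give sufficient conditions of Vizing type, whereas we need an exact condition for families with both nested and crossing sets.

Cao, Chen, Ding, Jing and Zang~\cite{CCDJZ} applied the Goldberg--Seymour theorem to the packing of edge covers. They uncross tight odd sets and detach an edge inside a minimal tight set. Our Lemma~\ref{lem:uncross} and Claim~\ref{cl:detach} extend these two ideas from vertex sets of a multigraph to antichains. The operations on antichains in Lemma~\ref{lem:uncross} are in the spirit of Greene and Kleitman~\cite{GK}, and the step from uncrossing to total dual integrality follows Edmonds and Giles~\cite{EG}.

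\section{Preliminaries}\label{sec:prelim}

A preference graph is a directed acyclic graph $G=(V,A)$ on $n$ items. We write $u\succeq v$ if there is a directed path, possibly of length zero, from $u$ to $v$, and $u\succ v$ if in addition $u\ne v$. In any partial order, let $\pred[v]=\{u:u\succeq v\}$, $\suc[v]=\{u:v\succeq u\}$ and $\suc(v)=\suc[v]\setminus\{v\}$. Maximal elements are called \emph{sources} and minimal elements \emph{sinks}. A \emph{down-set} is a set that contains $\suc[v]$ whenever it contains $v$. Equal elements count as comparable. An antichain is \emph{odd} if its size is odd. For a vector $c$ and a set $S$ we write $c(S)=\sum_{v\in S}c(v)$.

The set of agents is $K=\{1,\dots,k\}$, where $k\ge1$. An \emph{allocation} gives pairwise disjoint sets of items to the agents. The \emph{satisfaction} of an agent is the number of items dominated by the agent's set, that is, $n$ minus the dissatisfaction.

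\medskip
\noindent\MINSUM\\
\textbf{Input:} A set $K$ of agents, a preference graph $G$, and an integer $d$.\\
\textbf{Question:} Does some allocation have total dissatisfaction at most $d$?
\medskip

We use the Goldberg--Seymour theorem in the following form.

\begin{theorem}[\cite{CJZ,CHYZ}]\label{thm:GS}
Let $H$ be a loopless multigraph of maximum degree at most $k-1$ in which every vertex set $S$ of odd size spans at most $k(|S|-1)/2$ edges. Then $H$ has a proper edge-coloring with $k$ colors. By~\cite[Theorem~1.1]{CHYZ}, such a coloring can be found in polynomial time.
\end{theorem}

We also use standard facts from~\cite{schrijver,GLS}. Network matrices are totally unimodular. A totally dual integral system with integer right-hand sides defines an integral polyhedron. Weighted matching is solvable in polynomial time. Finally, if linear functions can be optimized in polynomial time over a rational polyhedron given by inequalities of polynomial encoding length, then membership can be tested and optimal vertices can be found in polynomial time.

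Every vertex of $G$ has two roles: it is allocated, and it is to be dominated. Our induction needs to separate these roles.

\begin{definition}
A \emph{system} consists of a finite partially ordered set $W$ of \emph{nodes}, a finite set $E$ of \emph{items}, and for every item $x$ a down-set $D(x)\subseteq W$ containing no three pairwise incomparable nodes. We say that $x$ \emph{dominates} the nodes in $D(x)$. It is an \emph{own item} of $v$ if $D(x)=\suc[v]$. The system is \emph{proper} if every node has an own item.
\end{definition}

A preference graph of out-width at most two is a proper system with $W=E=V$ and $D(x)=\suc[x]$. In any system, let $U(v)$ be the set of items dominating $v$. Put $U(S)=\bigcup_{v\in S}U(v)$ and $D(I)=\bigcup_{x\in I}D(x)$.

Handing out an unallocated item never increases dissatisfaction, so we work with \emph{colorings} $E\to K$. A coloring \emph{meets} a vector $c\in\mathbb R^W$ of \emph{demands} if, for every node $v$, at least $c(v)$ colors occur on $U(v)$.

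\section{General results on odd antichains}\label{sec:general}

Fix a system. We call $c\in\mathbb R^W$ \emph{admissible} if
\begin{equation}\label{eq:Q}
\begin{aligned}
c(v)&\le k &&\text{for every node }v,\\
c(S)&\le |U(S)|+k\,\frac{|S|-1}{2} &&\text{for every odd antichain }S.
\end{aligned}
\end{equation}
Let $Q$ be the polyhedron of admissible vectors. For an antichain $S$ of either parity, put
\[
f(S)=k|S|+2|U(S)|-2c(S).
\]
The inequality for an odd antichain $S$ then reads $f(S)\ge k$. We call $S$ \emph{tight} if it is odd and $f(S)=k$. If $c$ is integral and $S$ is odd, then $f(S)\equiv k\pmod 2$.

Let $e(S)$ be the number of items dominating exactly one member of $S$. No item dominates three members, so $2|U(S)|=\sum_{v\in S}|U(v)|+e(S)$. Therefore
\begin{equation}\label{eq:f}
f(S)=\sum_{v\in S}\bigl(k-c(v)\bigr)+\sum_{v\in S}\bigl(|U(v)|-c(v)\bigr)+e(S).
\end{equation}
The inequality for a singleton is $c(v)\le|U(v)|$. Thus, for admissible $c$, every term in~\eqref{eq:f} is nonnegative. If the system is also proper, then the own items give $f(S)\ge e(S)\ge|S|$. We also note that
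\begin{equation}\label{eq:split}
f(S)=f(\{v\})+f(S\setminus\{v\})\quad\text{if }v\in S\text{ and }U(v)\cap U(S\setminus\{v\})=\emptyset.
\end{equation}

\begin{lemma}\label{lem:defect}
For every odd antichain $S$ and every set $I$ of items,
\begin{equation}\label{eq:bundle}
|D(I)\cap S|\le|I\cap U(S)|+\frac{|S|-1}{2}.
\end{equation}
Hence every vector met by a coloring is admissible. If $S$ is tight, then every coloring that meets the demands of the members of $S$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each color is absent from $U(v)$ for at most one $v\in S$.
\item If $v\in S$ and two items $x,x'\in U(v)$ have the same color, then there are distinct $z,z'\in S\setminus\{v\}$ such that $x$ dominates $z$ and $x'$ dominates $z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_v=|I\cap U(v)|$, and let $j$ be the number of items of $I$ dominating exactly one member of $S$. Then $2|I\cap U(S)|=\sum_{v\in S}n_v+j$, and hence
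\[
|S|+2|I\cap U(S)|-2|D(I)\cap S|=\sum_{v\in S}|n_v-1|+j.
\]
This number is odd and nonnegative, which proves~\eqref{eq:bundle}. Its sum over the color classes of a coloring meeting the demands on $S$ is at most $f(S)$. Thus $f(S)\ge k$. If $S$ is tight, then $\sum_{v\in S}|n_v-1|+j=1$ for every color class, and both (a) and (b) follow.
\end{proof}

Two antichains $S$ and $T$ are \emph{related} if some member of $S$ is comparable with some member of $T$. Define
\[
S\wedge T=\{s\in S: s\succeq t\text{ for some }t\in T\}\cup\{t\in T:t\succeq s\text{ for some }s\in S\},
\]
and let $S\vee T$ be the set of minimal elements of $S\cup T$. Both are antichains, and their incidence vectors have the same sum as those of $S$ and $T$. Moreover,
\begin{equation}\label{eq:sub}
U(S\wedge T)\subseteq U(S)\cap U(T),\qquad U(S\vee T)=U(S)\cup U(T).
\end{equation}

\begin{lemma}\label{lem:uncross}
Let $c$ be an admissible vector of a proper system. If $S$ and $T$ are related tight antichains, then $S\wedge T$ and $S\vee T$ are tight.
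\end{lemma}

\begin{proof}
Let $P=S\wedge T$, which is nonempty. By~\eqref{eq:sub} we have $f(P)+f(S\vee T)\le f(S)+f(T)=2k$. The sizes of $P$ and $S\vee T$ have the same parity, so it suffices to show that $|P|$ is odd. Suppose that it is even.

Define $L$ in the same way as $P$, with $\preceq$ in place of $\succeq$. Then $P\cap L=S\cap T$. Put $S'=S\setminus(P\cup L)$ and $T'=T\setminus(P\cup L)$. Consider the bipartite graph on disjoint copies of $S$ and $T$ in which comparable nodes are adjacent. Its isolated vertices are the members of $S'$ and $T'$. The two copies of a node in $S\cap T$ form a component; call one of them upper and the other lower. Call each remaining vertex upper if it is in $P$, and lower if it is in $L$. Every edge joins an upper and a lower vertex, so the upper vertices of a component all lie on the same side.

We first show that no component has fewer upper than lower vertices. An upper vertex has degree at most two, because its own item dominates all its neighbors. A component with fewer upper than lower vertices must therefore be a tree in which every upper vertex has degree two. Say that its upper vertices lie in $S$, and let $s$ be one of them, with neighbors $t_1,t_2$. If $S=\{s\}$, then $P=\{s\}$, which has odd size. So $f(S\setminus\{s\})>0$, and by~\eqref{eq:split} some item $x$ dominates both $s$ and another member $s'$ of $S$. As $x$ dominates $s'$, $t_1$ and $t_2$, the node $s'$ is comparable with $t_1$ or $t_2$. It is thus an upper vertex of the same component. Its two neighbors are dominated by $x$, so they are $t_1$ and $t_2$. This gives a cycle, a contradiction. In particular, $h:=|P|-|L|\ge0$.

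Next, $P$, $S'$ and $T'$ are disjoint and their union is an antichain. An item that dominates $j\ge1$ members of $P$ lies in both $U(S)$ and $U(T)$, and in at most $2-j$ of the sets $U(S')$ and $U(T')$. An own item of a member of $P$ has $j=1$ and lies in neither of these two sets. Hence
\[
|U(S)\setminus U(S')|+|U(T)\setminus U(T')|>\sum_{v\in P}|U(v)|\ge c(P).
\]
Together with $c(L)\le k|L|$, this gives
\[
2k=f(S)+f(T)>f(S')+f(T')+k(|P|+|L|)-2c(L)\ge f(S')+f(T')+kh.
\]
So $h\le1$. Note that $|S'|+|T'|\equiv h\pmod2$. If $h=1$, then one of $S',T'$ is odd, and the right-hand side is at least $2k$. If $h=0$, then every component with an edge has equally many vertices on both sides. Then $|S'|=|S|-|P|$ and $|T'|=|T|-|P|$ are both odd, and again the right-hand side is at least $2k$. Both cases are impossible.
\end{proof}

\begin{lemma}\label{lem:tdi}
For a proper system, the inequalities~\eqref{eq:Q} are totally dual integral. In particular, all vertices of $Q$ are integral.
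\end{lemma}

\begin{proof}
Let $w\in\mathbb Z^W$. The maximum of $w^\top c$ over $Q$ is finite exactly when $w\ge0$; in that case fix an optimal $c$. The dual has nonnegative variables $y_S$ and $z_v$, and constraints $z_v+\sum_{S\ni v}y_S=w(v)$. Among its optimal solutions, choose one maximizing $\sum_S y_S|U(S)|^2$. Every antichain in the support of $y$ is tight.

Let $S$ and $T$ be related members of the support. By Lemma~\ref{lem:uncross}, we can move a small amount of weight from $S$ and $T$ to $S\wedge T$ and $S\vee T$ without losing optimality. Since all four antichains are tight, the inclusion in~\eqref{eq:sub} is an equality. The choice of $y$ therefore implies that one of $U(S)$ and $U(T)$ contains the other.

Let $\mathcal F$ consist of the antichains of size at least three in the support. Write $S\le T$ if $U(S)\subseteq U(T)$. Because of the own items, this holds exactly when every $s\in S$ satisfies $s\succeq t$ for some $t\in T$. It is a partial order on $\mathcal F$.

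For $S\in\mathcal F$, identity~\eqref{eq:f} gives $\sum_{v\in S}|U(v)|\ge c(S)\ge k|S|-k\ge2k$. As $e(S)>0$, it follows that $|U(S)|>k$. Suppose that $S\le T_1$ and $S\le T_2$ for unrelated $T_1,T_2\in\mathcal F$. Then every item of $U(S)$ dominates exactly one member of $T_1$. So $|U(S)|\le e(T_1)\le f(T_1)=k$, a contradiction. Thus the members of $\mathcal F$ above $S$ form a chain, and $\mathcal F$ is a rooted forest.

The members of $\mathcal F$ containing a given node $v$ are pairwise related and hence form a chain. If $S\le T\le S'$ and $v\in S\cap S'$, then $v\succeq t\succeq s'$ for some $t\in T$ and $s'\in S'$, which forces $v=s'=t$. So this chain is a directed path in the forest. The incidence matrix of $\mathcal F$ is therefore a network matrix. The singleton antichains and the variables $z_v$ add only unit vectors. Hence the dual restricted to $z$ and the support of $y$ has a totally unimodular matrix, and it has an integral optimal solution.
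\end{proof}

\section{Meeting admissible demands}\label{sec:demands}

We now show that the odd antichains are the only obstructions. The idea is to dismantle the order from the top until only a multigraph is left. The basic step cuts a source off from its successors and passes its colors on to them through new items. The main difficulty comes from nodes that have two incomparable successors, and we deal with these first.

\begin{theorem}\label{thm:demands}
In a proper system, an integral vector of demands is met by some coloring if and only if it is admissible.
\end{theorem}

\begin{proof}
Necessity is part of Lemma~\ref{lem:defect}. For sufficiency, call a proper system with an admissible integral vector an \emph{instance}. A node $u$ is a \emph{fork} if $\suc(u)$ is not a chain. The \emph{size} of an instance is the quadruple
\[
\Bigl(\text{number of forks},\ \text{number of non-sinks},\ |W|,\ \sum_{x\in E}|D(x)|\Bigr),
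\]
ordered lexicographically. A \emph{reduction} produces a smaller instance, containing all the old items, such that every coloring meeting the new demands restricts to a coloring meeting the old ones. Deleting a node from $W$ and from all sets $D(x)$ always gives a smaller instance. It is a reduction if the demand of that node follows from the other demands.

We use induction on the size. First increase the demands by integer steps for as long as they remain admissible. Call a node $v$ \emph{tight} if it lies in a tight antichain, and in that case fix one such antichain $S_v$. Every node that is not tight now has demand $k$. Call $v$ \emph{rainbow} if $c(v)=|U(v)|$, that is, if $f(\{v\})=k$. By~\eqref{eq:split}, the following holds.
\begin{itemize}
\item[$(*)$] If a member $v$ of a tight antichain is not rainbow, then some item dominates both $v$ and another member.
\end{itemize}
By induction we may assume that no reduction is possible. Each of the following claims is proved by giving a reduction when it fails.

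\begin{claim}\label{cl:basic}
\begin{enumerate}[label=(\alph*)]
\item Every node that is not tight is a sink.
\item Every rainbow node is a source.
\item No node lies below two members of the same antichain $S_v$.
\item If $t_1,t_2\in\suc(u)$ are incomparable, then neither of them is tight.
\end{enumerate}
\end{claim}

\begin{cproof}
A successor of a node with demand $k$ can be deleted, which gives (a). A predecessor of a rainbow node can be deleted, since its items receive distinct colors. This gives (b). A node below two members of $S_v$ sees all colors by Lemma~\ref{lem:defect}(a), so it can be deleted as well. This gives (c).

For (d), suppose that $t_1$ is tight. We show that $u$ can be deleted, because the demands on $S_{t_1}$ force distinct colors on $U(u)$. Suppose that $x,x'\in U(u)$ have the same color. By Lemma~\ref{lem:defect}(b), they dominate distinct nodes $z,z'\in S_{t_1}\setminus\{t_1\}$, respectively. Since $x$ dominates $t_1$, $t_2$ and $z$, the node $z$ is comparable with $t_2$. If $z\preceq t_2$, then $x'$ dominates the three incomparable nodes $t_1,z,z'$. So $z\succ t_2$, and by symmetry $z'\succ t_2$. This contradicts (c).
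\end{cproof}

\begin{claim}\label{cl:fork}
Every fork $u$ is a rainbow source, and $\suc(u)$ consists of two sinks, neither of which is tight.
\end{claim}

\begin{cproof}
First let $u$ be a fork with no fork below it, and let $t_1,t_2\in\suc(u)$ be incomparable. By Claim~\ref{cl:basic}(d) and (a), they are not tight and they are sinks. Any further node $z\in\suc(u)$ is comparable with one of them, say $z\succ t_1$. As $z$ is not a fork, it is incomparable with $t_2$. But then $z$ is a sink by the same argument, a contradiction. So $\suc(u)=\{t_1,t_2\}$.

The node $u$ is not a sink, so it is tight. If it were not rainbow, then by $(*)$ some item would dominate $u$ and another node $z\in S_u$. This $z$ would lie above $t_1$ or $t_2$, contrary to Claim~\ref{cl:basic}(c). So $u$ is rainbow, and hence a source. It follows that no fork has another fork below it, and the argument applies to all forks.
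\end{cproof}

\begin{claim}\label{cl:merge}
No item dominates two forks.
\end{claim}

\begin{cproof}
Suppose that an item $g$ dominates two forks $u$ and $u'$. The set $D(g)$ contains at most two sinks and has at most two maximal nodes. By Claim~\ref{cl:fork}, we get $\suc(u)=\suc(u')=\{t_1,t_2\}$ and $D(g)=\{u,u',t_1,t_2\}$.

Insert a new node $m$ below $u,u'$ and above $t_1,t_2$, with $U(m)=U(u)\cup U(u')$. The result is a system, because in any antichain contained in a set $D(x)$, the node $m$ can be replaced by $u$ or $u'$. Only $m$ has no own item. By~\eqref{eq:f}, the choice $c(m)=0$ is admissible. Let $c(m)$ be the largest admissible integer. In each of the following cases we obtain an instance with fewer forks than the original one.

\emph{Case 1: $c(m)=|U(m)|$.} Delete $u$ and $u'$. Their demands follow from that of $m$, and an own item of $u$ becomes an own item of $m$.

\emph{Case 2: $c(m)=k<|U(m)|$.} Put $\mu=k-|U(u)|$ and $\mu'=k-|U(u')|$. Since $|U(u)|+|U(u')|>k$, we have $\mu+\mu'<k$. Delete $m$, $t_1$ and $t_2$, and add an isolated node $r$ together with $k$ new items. Of these, $\mu$ dominate $\{r,u\}$, another $\mu'$ dominate $\{r,u'\}$, and the others dominate only $r$. Give $u$, $u'$ and $r$ demand $k$. The new system is proper.

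Each of $u,u',r$ is now dominated by exactly $k$ items, which must receive distinct colors. So the colors absent from the old set $U(u)$ are different from those absent from the old set $U(u')$. All colors therefore occur on the union of these sets, and the old demands of $u,u',t_1,t_2$ are met.

To check admissibility, let $f'$ refer to the new system, let $S'$ be an odd antichain in it, and put $S=S'\setminus\{u,u',r\}$. If $r\notin S'$, then $f'(S')=f(S')$. If $r\in S'$, then $f'(S')$ is at least
\[
f(S)+k,\qquad f(S),\qquad\text{or}\qquad f(S\cup\{m\}),
\]
according as $S'$ contains none, one or both of $u,u'$. In the second case $S$ is odd, and in the third case $S\cup\{m\}$ is an odd antichain. So $f'(S')\ge k$ in all cases.

\emph{Case 3: $c(m)<\min\{k,|U(m)|\}$.} Then $m$ lies in a tight antichain $T$. By~\eqref{eq:split}, some item dominates $m$ and another node $z\in T$. This node lies above $t_1$ or $t_2$, say $z\succ t_1$. Delete $t_1$, replace $D(g)$ by $\{m,t_2\}$, and decrease $c(u)$ and $c(u')$ by one. Now $g$ is an own item of $m$. An antichain $S$ loses $g$ from $U(S)$ only if it contains $u$ or $u'$, and then $c(S)$ decreases too. So the new demands are admissible, and $T$ is still tight.

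Consider a coloring meeting the new demands. By Lemma~\ref{lem:defect}(a), all colors occur on $U(m)\cup U(z)$, so the old demand of $t_1$ is met. The item $g$ dominates only one member of $T$. By Lemma~\ref{lem:defect}(b), its color occurs nowhere else on $U(m)$. So the old demands of $u$ and $u'$ are met as well.
\end{cproof}

If $u$ is a source and $x\in U(u)$, then $u$ is a maximal node of $D(x)$. Put $D_u(x)=\suc[z]$ if $D(x)$ has a second maximal node $z$, and $D_u(x)=\emptyset$ otherwise. In both cases $D(x)=\suc[u]\cup D_u(x)$.

\begin{claim}\label{cl:detach}
Every source is rainbow.
\end{claim}

\begin{cproof}
Let $u$ be a source that is not rainbow. We replace $D(x)$ by $D_u(x)$ for a suitable $x\in U(u)$. This can only make the demands harder to meet. It is thus a reduction, provided that $u$ keeps an own item and that no tight antichain $S$ loses $x$ from $U(S)$. An antichain can lose $x$ only if it meets $\suc[u]$.

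If $u$ is not tight, then it is a sink and $|U(u)|>k$. We keep one own item of $u$ and take any other item of $U(u)$ as $x$.

If $u$ is tight, choose a tight antichain $T\ni u$ with $|U(T)|$ minimum. By $(*)$, some item $x$ dominates $u$ and another node $z\in T$. Then $z\in D_u(x)$, and $x$ is not an own item of $u$. Let $S$ be a tight antichain meeting $\suc[u]$. Then $u\in S\wedge T$, and $S\wedge T$ is tight by Lemma~\ref{lem:uncross}. By~\eqref{eq:sub} and the choice of $T$, we get $U(T)\subseteq U(S)$. In particular, an own item of $z$ lies in $U(S)$. So $S$ meets $\suc[z]\subseteq D_u(x)$, and it does not lose $x$.
\end{cproof}

\begin{claim}\label{cl:cut}
Every source is a sink.
\end{claim}

\begin{cproof}
Suppose not. Let $u$ be a fork if there is one, and otherwise any source that is not a sink. In both cases $u$ is a rainbow source. Fix an own item $a$ of $u$. For every $x\in U(u)\setminus\{a\}$ we choose two down-sets $C(x)$ and $C'(x)$, both of them chains, such that
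\[
C(x)\cup C'(x)=D(x)\setminus\{u\}\qquad\text{and}\qquad C'(x)\subseteq\suc(u).
\]
If there are no forks, take $C(x)=D_u(x)$ and $C'(x)=\suc(u)$. Otherwise $\suc(u)=\{t_1,t_2\}$ as in Claim~\ref{cl:fork}. If $D_u(x)$ is empty, take $C(x)=\{t_1\}$ and $C'(x)=\{t_2\}$. If it is not, then it is a chain by Claim~\ref{cl:merge}, and its top node lies above exactly one of $t_1,t_2$. In that case take $C(x)=D_u(x)$, and let $C'(x)$ consist of the other sink. Finally, put $C(a)=C'(a)=\emptyset$.

We now build a new system. Remove all relations between $u$ and other nodes, and add an isolated node $u'$. Give both $u$ and $u'$ demand $k$. Each $x\in U(u)$ now dominates $\{u\}\cup C(x)$, and it gets a new partner item $x'$ that dominates $\{u'\}\cup C'(x)$. Add also a set $N$ of $k-|U(u)|$ items that dominate $\{u,u'\}$. The new system is smaller, and it is proper because $a$ and $a'$ are own items of $u$ and $u'$.

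Each of $u,u'$ is dominated by exactly $k$ items, and they share the items of $N$. In a coloring meeting the new demands, the old set $U(u)$ therefore has distinct colors, and the partner items carry exactly the same colors. An old node dominated by a partner item lies in $\suc(u)$, so in the old system it sees all of these colors. Thus the old demands are met.

It remains to check admissibility. Let $U'$ and $f'$ refer to the new system. Let $S'$ be an odd antichain in it, and put $S=S'\setminus\{u,u'\}$ and $R=S\cap\suc(u)$. Then $S$ is an antichain of the old system, and $|R|\le2$.

\emph{Case 1: $S'$ contains both $u$ and $u'$.} The set $U'(S')$ contains $U(S)$ and the $k$ new items. So $f'(S')\ge f(S)\ge k$, as $S$ is odd.

\emph{Case 2: $S'$ contains exactly one of $u,u'$.} Here $|S|$ is even.

Suppose that $R=\emptyset$. If $u\in S'$, then $f'(S')=f(S\cup\{u\})\ge k$. If $u'\in S'$, then $f'(S')=f(S)+k\ge k$.

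Suppose that $R=\{t\}$, and let $S_0=S\setminus\{t\}$, which is odd. Then $U'(S')$ contains $U(S_0)$ and at least $k$ further items. If $u'\in S'$, these are the $k$ new items. If $u\in S'$, take the items of $N$, the items of $U(u)\setminus U(S_0)$, and the partners of the items $x\in U(u)\cap U(S_0)$. For such an $x$, the chain $C(x)$ contains a member of $S_0$, so $t\in C'(x)$ and indeed $x'\in U'(S')$. It follows that $f'(S')\ge f(S_0)+2k-2c(t)\ge k$.

Suppose that $|R|=2$. For every $x\in U(u)\setminus\{a\}$, each of $x$ and $x'$ dominates a member of $R$. In addition, $U'(S')$ contains $N$ and one of $a,a'$. So $|U'(S')|\ge|U(S)|+k-1$, which gives $f'(S')\ge f(S)+k-2$. This is at least $k$ because $f(S)\ge|S|\ge2$.

\emph{Case 3: $S'=S$.} For every $x\in U(u)\cap U(S)$ other than $a$, at least one of $x,x'$ lies in $U'(S)$. Both do if $x$ dominated two members of $S$. Hence $f'(S)\ge f(S)-2$, and $f'(S)\ge f(S)$ if $R=\emptyset$. So $f'(S)<k$ is possible only if $S$ is tight, $R\ne\emptyset$, and no item of $U(u)\setminus\{a\}$ dominated two members of $S$.

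In this exceptional situation $u$ has a tight successor, so it is not a fork by Claim~\ref{cl:fork}. Thus $R=\{t\}$, and in the old system every item of $U(u)$ dominates $t$ and no other member of $S$. By Lemma~\ref{lem:defect}(b), the demands on $S$ force distinct colors on $U(u)$. Deleting $u$ from the old instance is then a reduction. If the exceptional situation does not occur, the new system gives a reduction.
\end{cproof}

By Claims~\ref{cl:detach} and~\ref{cl:cut}, the set $W$ is an antichain and $|U(v)|=c(v)\le k$ for all $v$. Let $H$ be the multigraph on $W$ whose edges are the items dominating two nodes. Every node has an own item, so $H$ has maximum degree at most $k-1$. A set $S$ of odd size spans
\[
\sum_{v\in S}|U(v)|-|U(S)|=c(S)-|U(S)|\le k\,\frac{|S|-1}{2}
\]
edges. By Theorem~\ref{thm:GS}, $H$ has a proper edge-coloring with $k$ colors. For every node $v$, give the items dominating only $v$ distinct colors not yet used on $U(v)$. Color the remaining items arbitrarily. This coloring meets $c$.
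\end{proof}

\section{A polynomial-time algorithm for out-width two}\label{sec:algorithm}

There may be exponentially many odd antichains. To optimize over $Q$, we use the fact that the best purchase of a single agent at given prices is a matching problem.

\begin{lemma}\label{lem:oracle}
For a proper system, one can test membership in $Q$, and find a vertex of $Q$ maximizing a given nonnegative linear function, in polynomial time.
\end{lemma}

\begin{proof}
Let $Q'$ be the set of vectors $c$ for which there are numbers $\lambda_I\ge0$, $I\subseteq E$, with
\[
\sum_I\lambda_I=k,\qquad \sum_{I\ni x}\lambda_I\le1\quad(x\in E),\qquad \sum_{I:\,v\in D(I)}\lambda_I\ge c(v)\quad(v\in W).
\]
Summing~\eqref{eq:bundle} with weights $\lambda_I$ shows that $Q'\subseteq Q$. By Lemma~\ref{lem:tdi} and Theorem~\ref{thm:demands}, every vertex of $Q$ lies in $Q'$. The set $Q'$ is convex and closed under decreasing coordinates, and the recession cone of $Q$ is the nonpositive orthant. Hence $Q'=Q$.

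For $w\ge0$, the dual of maximizing $w^\top c$ over $Q'$ is to minimize $k\theta+p(E)$ subject to $p\ge0$ and $\theta\ge w(D(I))-p(I)$ for all $I\subseteq E$. By the ellipsoid method~\cite{GLS}, it suffices to maximize $w(D(I))-p(I)$ in polynomial time.

Build an undirected graph as follows. For every item $x$, take an edge $x_1x_2$ of weight $p(x)$. For every node $v$, take an edge $v^-v^+$ of weight $0$. Add edges of weight $w(v)$ from $v^-$ to $x_1$ and $x_2$ for all $x\in U(v)$, and from $v^-$ to $u^+$ for all $u\succ v$. Consider the matchings that cover all vertices $v^-$.

Given such a matching, let $I$ be the set of items $x$ for which $x_1x_2$ is not used. If $v^-$ is not matched to $v^+$, then it is matched either to a copy of an item in $I\cap U(v)$ or to some $u^+$ with $u\succ v$. In the latter case $u^-$ is not matched to $u^+$. By induction along the order, $v\in D(I)$. So the matching has weight at most $p(E)-p(I)+w(D(I))$.

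Conversely, let $I\subseteq E$. By Dilworth's theorem, each $D(x)$ is a union of two chains. So $D(I)$ can be partitioned into chains, with at most two chains assigned to each $x\in I$ and contained in $D(x)$. For a chain $v_1\succ\dots\succ v_\ell$ assigned to $x$, match $v_1^-$ to a copy of $x$, and match $v_{i+1}^-$ to $v_i^+$ for $i<\ell$. Add the edges $x_1x_2$ for $x\notin I$ and $v^-v^+$ for $v\notin D(I)$. This matching has weight exactly $p(E)-p(I)+w(D(I))$. One weighted matching computation therefore gives an optimal $I$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a preference graph of out-width at most two. For any number $k$ of agents, the minimum total dissatisfaction equals
\[
\max_{\mathcal S}\ \sum_{S\in\mathcal S}\Bigl(k\,\frac{|S|+1}{2}-|\pred[S]|\Bigr),
\]
where $\mathcal S$ ranges over all families of pairwise disjoint odd antichains of $G$. This value and an optimal allocation can be computed in time polynomial in $n$ and $k$.
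\end{theorem}

\begin{proof}
View $G$ as a proper system, so that $U(S)=\pred[S]$. By Lemma~\ref{lem:tdi} and Theorem~\ref{thm:demands}, the maximum total satisfaction is the maximum of $c(V)$ over $Q$. The dual of this linear program has an integral optimal solution. Its integral solutions correspond to the families $\mathcal S$ of disjoint odd antichains, with $z_v=1$ for the items $v$ outside their union. The value of such a solution is
\[
\sum_{S\in\mathcal S}\Bigl(|\pred[S]|+k\,\frac{|S|-1}{2}\Bigr)+k\Bigl(n-\sum_{S\in\mathcal S}|S|\Bigr).
\]
Subtracting from $kn$ gives the formula.

By Lemma~\ref{lem:oracle}, we can compute an optimal vertex $c$ of $Q$, and with it the optimal value. Every node has demand $k$ or is tight, so $c\ge0$ by~\eqref{eq:f}. It remains to carry out the proof of Theorem~\ref{thm:demands} in polynomial time. We need three subroutines, for integral demands between $0$ and $k$.

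\emph{Testing admissibility.} For proper systems this is Lemma~\ref{lem:oracle}. If exactly one node has no own item, then duplicate every item, double $k$ and $c$, and add one own item for that node. The value $f(S)$ becomes $2f(S)$ or $2f(S)+2$. Since $f(S)\equiv k\pmod2$ for odd $S$, the same antichains are violated before and after this change.

\emph{Finding a violated antichain.} Check the singletons directly. If none is violated, go through the nodes and set a demand to zero whenever the vector stays inadmissible. An antichain that is violated at the end contains every node whose demand is still positive. By~\eqref{eq:f}, it contains no node of demand zero. So the nodes with positive demand form a violated antichain.

\emph{Finding a tight antichain containing $v$.} Temporarily remove $v$ from $D(a)$, where $a$ is an own item of $v$. The antichains that become violated are exactly the tight antichains containing $v$.

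With these subroutines we can increase the demands, find the antichains $S_v$, and perform the reductions in Claims~\ref{cl:basic} and~\ref{cl:merge}. For Claim~\ref{cl:detach}, we try every item $x\in U(u)$. For Claim~\ref{cl:cut}, we build the new system and test it, and we delete $u$ instead if the test fails.

Nodes and items are created only in Claims~\ref{cl:merge} and~\ref{cl:cut}. Each such reduction adds at most one node and $k$ items. It either lowers the number of forks and adds at most one non-sink, or it lowers the number of non-sinks and creates no fork. No other reduction increases either number. There are thus at most $3n$ such reductions. All four entries of the size stay bounded by a polynomial in $n$ and $k$, and hence so does the total number of reductions. We color the final instance by Theorem~\ref{thm:GS} and restrict the coloring to $V$.
\end{proof}

The algorithmic part of Theorem~\ref{thm:GS} is used only in the last step. The formula and the computation of the optimal value need only the existence statement.

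\begin{corollary}\label{cor:good}
A preference graph of out-width at most two has a good allocation for $k$ agents if and only if every odd antichain $S$ satisfies
\[
\sum_{v\in S}\min\{k,|\pred[v]|\}\le|\pred[S]|+k\,\frac{|S|-1}{2}.
\]
In particular, it has one if $k\le4$ or if its width is at most two.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:demands} to $c(v)=\min\{k,|\pred[v]|\}$. Singletons always satisfy the inequality. If $|S|\ge3$, then $f(S)\ge3$ by~\eqref{eq:f}. Since $f(S)\equiv k\pmod 2$, this gives $f(S)\ge k$ for $k\le4$.
\end{proof}

Example~\ref{ex:office} shows that the bound $k\le4$ cannot be raised.

The corollary also explains why the Goldberg--Seymour theorem is needed. Let $H$ be as in Theorem~\ref{thm:GS}, and let $G$ have an arc from each edge of $H$ to its two ends. An antichain containing an edge of $H$ has $f(S)\ge(k-1)+1$ by~\eqref{eq:f}. For a set of vertices of $H$, the inequality in Corollary~\ref{cor:good} is the assumed bound on the number of edges spanned. Under these inequalities, \eqref{eq:formula} equals~\eqref{eq:old}, and a good allocation of $G$ gives a proper edge-coloring of $H$. Thus the formula in Theorem~\ref{thm:main} contains the existence statement of Theorem~\ref{thm:GS}.

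The dual solution has an economic meaning. A \emph{Walrasian equilibrium} consists of nonnegative item prices and an allocation of all items such that every agent's set maximizes satisfaction minus price among all sets of items.

\begin{corollary}\label{cor:prices}
For every preference graph of out-width at most two and any number of agents, there is a Walrasian equilibrium with integer prices.
\end{corollary}

\begin{proof}
Let $\mathcal S$ attain the maximum in Theorem~\ref{thm:main}. Let $p(x)$ be the number of $S\in\mathcal S$ with $x\in\pred[S]$. By~\eqref{eq:bundle}, satisfaction minus price is at most $\theta=n-\sum_{S\in\mathcal S}(|S|+1)/2$ for every set of items. By Theorem~\ref{thm:main}, an optimal allocation of all items has total satisfaction $k\theta+p(V)$. So every agent attains $\theta$.
\end{proof}

\section{A dichotomy for in-width and out-width}\label{sec:hard}

The hardness proof in~\cite{source} uses graphs of in-width two. We show that the problem stays hard when, in addition, the out-width is at most three.

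\begin{theorem}\label{thm:dichotomy}
Let $a,b\in\{1,2,\dots\}\cup\{\infty\}$, and let the number of agents be part of the input. On preference graphs of in-width at most $a$ and out-width at most $b$, {\MINSUM} is solvable in polynomial time if $a=1$ or $b\le2$. In all other cases it is \NP-complete.
\end{theorem}

\begin{proof}
For $b\le2$, apply Theorem~\ref{thm:main}. For $a=1$, every set $\pred[v]$ is a chain. As observed for out-trees in~\cite{source}, giving $v$ to agent $|\pred[v]|$ whenever $|\pred[v]|\le k$ yields a good allocation.

The problem is in \NP, so it remains to prove hardness for $a=2$ and $b=3$. We reduce from \textsc{Max Cut} on graphs of maximum degree three, which is \NP-complete~\cite{yannakakis}. Let $H$ be such a graph with $m\ge1$ edges, and let $t\le m$ be the target size of the cut. For every vertex of $H$, take a directed path of $m$ items. For every edge $uv$, add a sink with arcs from the last items of the paths of $u$ and $v$. This preference graph has in-width at most two and out-width at most three. Let $k=2m+1$.

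We may assume that the items of each path go to $m$ different agents. Indeed, suppose that an item is unallocated, or that its owner also holds an earlier item of the same path. It can then be given to an agent with no item on that path, and no agent loses satisfaction. Under this assumption, the path items contribute a fixed amount to the total satisfaction.

Let $K_v$ be the set of agents on the path of $v$. Since $|K_u\cup K_v|<k$, the sink of an edge $uv$ is best given to an agent outside $K_u\cup K_v$. It then contributes
\[
|K_u\cup K_v|+1=m+1+\tfrac12|K_u\mathbin{\triangle}K_v|.
\]
So the task is to maximize $\Phi=\sum_{uv\in E(H)}|K_u\mathbin{\triangle}K_v|$. This is the sum, over all agents $i$, of the size of the cut defined by $\{v:i\in K_v\}$.

If $H$ has a cut of size at least $t$, we use two disjoint sets of $m$ agents for its two sides and obtain $\Phi\ge2mt$. Otherwise $\Phi\le(2m+1)(t-1)<2mt$ for every allocation.
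\end{proof}

\section{Conclusions}

When no item is preferred to three pairwise incomparable items, the minimum total dissatisfaction is determined by disjoint odd antichains. For any number of agents, an optimal allocation can then be found in polynomial time and is supported by integer prices. With out-width three the problem is \NP-complete, even for in-width two.

Two questions remain. First, our algorithm relies on the ellipsoid method, and a combinatorial algorithm would be of interest. Second, polytrees and series-parallel graphs can have arbitrarily large out-width, yet they always have good allocations~\cite{source}. It would be useful to find a natural class that contains these graphs together with those of out-width two and still has a min-max formula.

\begin{thebibliography}{99}

\bibitem{berge} C.~Berge. \emph{Hypergraphs: Combinatorics of Finite Sets}. North-Holland, 1989.

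\bibitem{CCDJZ} Y.~Cao, G.~Chen, G.~Ding, G.~Jing, and W.~Zang. On Gupta's co-density conjecture. arXiv:1906.06458, 2019.

\bibitem{CHYZ} G.~Chen, Y.~Hao, X.~Yu, and W.~Zang. A short proof of the Goldberg--Seymour conjecture. arXiv:2407.09403, 2024.

\bibitem{CJZ} G.~Chen, G.~Jing, and W.~Zang. Proof of the Goldberg--Seymour conjecture on edge-colorings of multigraphs. \emph{Journal of Combinatorial Optimization}, 2025. arXiv:1901.10316.

\bibitem{source} N.~Chiarelli, C.~Dallard, A.~Darmann, S.~Lendl, M.~Milani\v c, P.~Mur\v si\v c, and U.~Pferschy. Allocation of indivisible items with a common preference graph: Minimizing total dissatisfaction. arXiv preprint, 2024.

\bibitem{minmax} N.~Chiarelli, C.~Dallard, A.~Darmann, S.~Lendl, M.~Milani\v c, P.~Mur\v si\v c, and U.~Pferschy. Minimizing maximum dissatisfaction in the allocation of indivisible items under a common preference graph. arXiv:2312.01804, 2023.

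\bibitem{general} N.~Chiarelli, C.~Dallard, A.~Darmann, S.~Lendl, M.~Milani\v c, P.~Mur\v si\v c, U.~Pferschy, and N.~Piva\v c. Allocation of indivisible items with individual preference graphs. \emph{Discrete Applied Mathematics}, 334:45--62, 2023.

\bibitem{EG} J.~Edmonds and R.~Giles. A min-max relation for submodular functions on graphs. \emph{Annals of Discrete Mathematics}, 1:185--204, 1977.

\bibitem{GK} C.~Greene and D.~J. Kleitman. The structure of Sperner $k$-families. \emph{Journal of Combinatorial Theory, Series A}, 20:41--68, 1976.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{gupta} R.~P. Gupta. On decompositions of a multigraph into spanning subgraphs. \emph{Bulletin of the American Mathematical Society}, 80:500--502, 1974.

\bibitem{mizutani} R.~Mizutani. Supermodular extension of Vizing's edge-coloring theorem. arXiv:2211.07150, 2022.

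\bibitem{schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{yannakakis} M.~Yannakakis. Node- and edge-deletion NP-complete problems. In \emph{Proceedings of the 10th ACM Symposium on Theory of Computing}, pages 253--264, 1978.

\end{thebibliography}
\end{document}
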